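# Hedging under many risk constraints: the price of a small shortfall tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the cheapest portfolio whose shortfall below a random benchmark has $p$th moment at most $\alpha$ at each of many dates. The market is complete, its pricing density has all moments, and the drift of the benchmark is bounded from below. For $p=1$ we require a credit limit or a bounded density. If the spacing of the dates is $o(\alpha^{1/(p+1)})$, the price lies below the American superhedging price by $O(\alpha^{1/(p+1)})$. When the exercise region is entered by a jump or with nondegenerate smooth fit, we find the exact coefficient and construct asymptotically optimal hedges, without any Markov assumption. The coefficient is positive exactly when the law of the optimal exercise time has an absolutely continuous part. Next-period and lookback constraints with the same tolerance save only $o(\alpha^{1/(p+1)})$. For the expected shortfall below a Black–Scholes put, we obtain a square-root law with the constant $0.9034\ldots$

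**Keywords** Multiple risk constraints · Shortfall risk · Snell envelope · Randomized stopping · Smooth fit

**Mathematics Subject Classification** 91G20 · 60G40 · 93E20

## 1 Introduction

An institution which holds assets against a random liability is seldom required to cover it in every scenario. More often, it must keep some measure of the shortfall below a tolerance at each reporting date. One then wants to know how much capital the tolerance frees, and how this amount depends on the formulation of the rule.

For a single date, the problem was solved by Föllmer and Leukert [14], and cast as a stochastic target problem by Bouchard et al. [3]. Jiao, Klopfenstein and Tankov [17] considered a random benchmark $S$ observed at dates $t_1<\dots<t_n$. For a portfolio $M$ and a loss function $\ell$, they compared three rules:

1. European-style constraints: $\mathbb E^{\mathbb P}[\ell(M_{t_k}-S_{t_k})]\le\alpha_k$ for all $k$.
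2. Next-period constraints: $\mathbb E^{\mathbb P}[\ell(M_{t_k}-S_{t_k})\mid\mathcal F_{t_{k-1}}]\le\alpha_k$ for all $k$.
3. A lookback constraint: $\mathbb E^{\mathbb P}[\max_k\{\ell(M_{t_k}-S_{t_k})-\alpha_k\}]\le0$.

Their dynamic program for the first rule has one state variable for each remaining date. They solve it explicitly for a deterministic benchmark with exponential loss. They also solve it for the expected shortfall without risk premium, when there are two dates or the benchmark is nondecreasing.

Related work includes a dual algorithm for quantile hedging of Bermudan claims [2], a level-set PDE for loss constraints at several dates [4], and constraints at stopping times [9, 11]. The mean reflected BSDEs of Briand et al. [5] impose the first rule at all dates, but are minimal only among solutions with a deterministic compensator. To our knowledge, even the order of magnitude of the capital freed by many European-style constraints has not been determined for a benchmark such as a put payoff.

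In this paper, we compute this capital to leading order for the losses $\ell(x)=(x^-)^p$, $p\ge1$, in a complete market. Write the tolerance at date $t$ as $\varepsilon^{p+1}\alpha(t)$, and let the spacing of the dates be $o(\varepsilon)$. Let $U_0$ be the price of the American claim $S$, and $\tau$ its first optimal exercise time. Under the integrability and regular exercise assumptions of Sect. 2, we prove that the European-style price is

$$
V_0^{EU}=U_0-\varepsilon\int_0^T\big((p+1)\alpha(t)\big)^{\frac1{p+1}}\phi(t)^{\frac p{p+1}}\,dt+o(\varepsilon).
\tag{1.1}
$$

Here $\phi(t)\,dt$ is the absolutely continuous part of $\mathbb E^{\mathbb Q}[\chi\,(cZ_\tau)^{1/p};\tau\in dt]$, $Z$ is the pricing density, and $c$ is the rate at which the American hedge releases cash in the exercise region. The factor $\chi$ is $1$ if this region is entered by a jump. It is a universal constant $\kappa_p^2<1$ if the region is entered with smooth fit.

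When $\phi\not\equiv0$, the saving is thus of the order of the tolerance to the power $1/(p+1)$. The other two rules save a negligible fraction of this amount. The reason is as follows. A portfolio which starts $\varepsilon$ below the American hedge is in shortfall for a time of order $\varepsilon$ around $\tau$, after which the released cash has repaid the deficit. A given date falls in this window with probability of order $\varepsilon$. The loss reported at each date is therefore of order $\varepsilon^{p+1}$, although the loss at $\tau$ is of order $\varepsilon^p$.

The proof of (1.1) matches a hedge with a randomized exercise time, both built from one self-similar martingale. The main difficulty is to satisfy the constraint at every date without any regularity of the law of $\tau$.

Some ingredients have precedents. Randomized stopping times appear as dual variables in [6], and martingales price the volume constraint of swing options in [1]. Boundary layers at the exercise boundary govern discrete exercise [12, 15] and penalization [16], with local problems different from ours. The number $\kappa_1=0.6388\ldots$ turns out to be the constant found by van Moerbeke [20] for stopping boundaries near maturity. We do not treat incomplete markets or Value at Risk, and for spacings comparable to $\varepsilon$ we do not identify the constant.

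Section 2 sets up the problem, and Sect. 3 proves the main theorem. Section 4 compares the three rules and gives examples. Section 5 treats the Black–Scholes put. Technical lemmas and the computation of $\kappa_1$ are in the appendices.

## 2 Problem formulation and risk constraints

Fix $T>0$ and $p\ge1$. Let $(\Omega,\mathcal F,(\mathcal F_t)_{t\ge0},\mathbb Q)$ satisfy the usual conditions, with $\mathcal F_0$ trivial. We assume that the filtration is quasi-left-continuous, that is, $\bigvee_n\mathcal F_{\sigma_n}=\mathcal F_\sigma$ whenever stopping times $\sigma_n$ increase to $\sigma$. Brownian and Lévy filtrations have this property.

All amounts are discounted. The symbol $\mathbb E$, martingales and Brownian motions refer to the pricing measure $\mathbb Q$. The historical measure $\mathbb P$ is equivalent to $\mathbb Q$ on $\mathcal F_T$, and $Z_t=d\mathbb Q/d\mathbb P|_{\mathcal F_t}$. We assume that $Z_T$ has all moments under $\mathbb P$. By Doob's inequality, $Z^*=\sup_{t\le T}Z_t$ then has all moments under both measures.

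The set $\mathcal T$ of monitoring dates is either $[0,T]$ or $\{t_1,\dots,t_n\}$, where $0=t_0<t_1<\dots<t_n=T$. It may depend on the small parameter $\varepsilon\in(0,1]$. We write

$$
\bar t=\min\{t'\in\mathcal T:t'\ge t\},\qquad \delta=\sup_{t\le T}(\bar t-t).
$$

**Assumption 2.1** The benchmark $S$ is càdlàg and adapted, with $\mathbb E[\sup_{t\le T}|S_t|]<\infty$. There is a càdlàg adapted process $\bar c\ge0$, with $c^*=\sup_{t\le T}\bar c_t\in L^2(\mathbb Q)$, such that $S+\int_0^\cdot\bar c_t\,dt$ is a submartingale.

This assumption is in force throughout. As in assumption (C) of [17], the market is complete in the sense that the portfolios are all càdlàg supermartingales $M$. The shortfall of $M$ is $X=(S-M)^+$.

We call $M$ admissible if $X_t\le\Gamma$ for $t\in\mathcal T$, where $\Gamma\in(0,\infty]$ is a fixed credit limit. We require $\Gamma<\infty$ only when $p=1$ and $Z_T$ is unbounded.

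**Risk constraints** Let $\alpha:[0,T]\to(0,\infty)$ be continuous, and put $\alpha_t=\varepsilon^{p+1}\alpha(t)$. We consider:

(EU) $\mathbb E^{\mathbb P}[X_t^p]\le\alpha_t$ for all $t\in\mathcal T$.

(NP) $\mathbb E^{\mathbb P}[X_{t_k}^p\mid\mathcal F_{t_{k-1}}]\le\alpha_{t_k}$ for $k=1,\dots,n$.

(LB) $\mathbb E^{\mathbb P}[\max_k(X_{t_k}^p-\alpha_{t_k})]\le0$.

The last two are defined for finite $\mathcal T$. The infima of $M_0$ over admissible portfolios satisfying these constraints are denoted by $V_0^{EU}$, $V_0^{NP}$ and $V_0^{LB}$.

For finite $\mathcal T$ and $\Gamma=\infty$, these are the prices of [17]. Indeed, a discrete-time supermartingale is dominated by its martingale part, which extends to $[0,T]$ by conditional expectations.

We record what one expected loss bound implies. If $0\le Y\le\Gamma$ is $\mathcal F_T$-measurable, then

$$
\mathbb E^{\mathbb P}[Y^p]\le\varepsilon^{p+1}\max\alpha
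\quad\Longrightarrow\quad
\mathbb E[Y]\le C\varepsilon^{1+\gamma}.
\tag{2.1}
$$

If $p>1$ or $Z_T$ is bounded, this is Hölder's inequality, with $\gamma=1/p$. In the remaining case it holds for any fixed $\gamma\in(0,1)$: apply Hölder's inequality with exponent $e=2/(1+\gamma)$ and use $Y^e\le\Gamma^{e-1}Y$.

**The American hedge** Let $U$ be the Snell envelope of $S$ on $[0,T]$. Write its Doob–Meyer decomposition as $U=N-A$, where $N$ is a martingale and $A_0=0$. Set

$$
D=U-S,\qquad G=N-S=D+A,\qquad \tau=\inf\{t:D_t=0\}.
$$

By Lemma A.1, $G-\int_0^\cdot\bar c_t\,dt$ is a supermartingale, $0\le dA_t\le\bar c_t\,dt$, and $G_\tau=0$. Since $U$ has no shortfall, all three prices are at most $U_0$.

For every portfolio $M$ and stopping time $\pi\le T$, optional sampling gives

$$
U_0-M_0\le\mathbb E[N_\pi-M_\pi]\le\mathbb E[G_\pi+X_\pi].
\tag{2.2}
$$

To obtain exact constants, we need to know how the exercise region is entered.

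**Assumption 2.2** (Regular exercise) We have $D_0>0$. There is an $\mathcal F_\tau$-measurable variable $c$ with $0<c\le c^*$ on $\{\tau<T\}$. Up to a null set, $\{\tau<T\}$ is a countable disjoint union of events $\Omega_j\in\mathcal F_\tau$, each of one of the following types.

(SF) *Smooth fit.* There are a Brownian motion $W$ and an Itô process $d\xi_t=b_t\,dt+v_t\,dW_t$ on $[0,T)$, which may depend on $j$. Almost surely on $\Omega_j$, $b$ is bounded near $\tau$ and, as $t\to\tau$ from either side,

$$
v_t\to1,\qquad D_t=(c+o(1))(\xi_t^+)^2,\qquad dA_t=(c+o(1))1_{\{\xi_t\le0\}}\,dt.
$$

(J) *Jump.* Almost surely on $\Omega_j$, $D_{\tau-}>0$, $D$ vanishes on a right neighbourhood of $\tau$, and $A_t=(c+o(1))(t-\tau)$ as $t\downarrow\tau$.

In (SF), $\xi$ is the signed distance to the exercise boundary, in units of volatility. The assumption concerns only the classical stopping problem, and only near $\tau$.

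## 3 Solution for a small risk tolerance

### 3.1 The main result

The universal constant comes from the following lemma, proved in Appendix A.

**Lemma 3.1** *There exist $\kappa=\kappa_p\in(0,1)$ and a strictly decreasing $C^1$ function $w:\mathbb R\to(-\infty,1)$, of class $C^2$ on $(-\infty,\kappa]$, such that*

$$
\tfrac12w''+1=w^{p-1}\big(w-\tfrac z2w'\big)\quad\text{for }z<\kappa,
\qquad
w(z)=\kappa^2-z^2\quad\text{for }z\ge\kappa.
\tag{3.1}
$$

We fix such a pair. The proofs work for any choice, and Corollary 5.1 will show that $\kappa_p$ is unique. Under Assumption 2.2, let $\chi=\kappa_p^2$ on events of type (SF) and $\chi=1$ on events of type (J).

For an integrable variable $H\ge0$ on $\{\tau<T\}$, let $\phi_H$ be the density of the absolutely continuous part of the measure $\mathbb E[H;\tau\in dt]$ on $[0,T)$. Define

$$
\mathcal I(H)=\int_0^T\big((p+1)\alpha(t)\big)^{\frac1{p+1}}\phi_H(t)^{\frac p{p+1}}\,dt.
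$$

**Theorem 3.2** *Consider the setting of Sect. 2, and let Assumption 2.1 hold.*

1) *We have $0\le U_0-V_0^{EU}\le C(\varepsilon+\delta)$, with $C$ independent of $\varepsilon$ and $\mathcal T$. If $\delta=o(\varepsilon)$, then*
$$
\limsup_{\varepsilon\to0}\frac{U_0-V_0^{EU}}\varepsilon\le\mathcal I\big((\bar c_\tau Z_\tau)^{1/p}\big).
$$

2) *If Assumption 2.2 also holds and $\delta=o(\varepsilon)$, then*
$$
\lim_{\varepsilon\to0}\frac{U_0-V_0^{EU}}\varepsilon=\mathcal I\big(\chi\,(cZ_\tau)^{1/p}\big).
$$
*The limit is positive if and only if the law of $\tau$ has a nonzero absolutely continuous part.*

The proof occupies the rest of this section.

### 3.2 The local problem

Let $B$ be a Brownian motion in some filtration, with $B_0\ge\kappa$. Near a point of smooth fit, $A$ and $G$ will be modelled by

$$
k_u=\int_0^u1_{\{B_{u'}\le0\}}\,du',\qquad g_u=(B_u^+)^2+k_u.
$$

Put $F(z)=w(z)^{p-1}$ for $z<\kappa$, and $F(z)=0$ otherwise. Define a clock $\theta$ by

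$$
\theta_0=1,\qquad d\theta_u=-F\big(B_u/\sqrt{\theta_u}\big)\,du,
\tag{3.2}
$$

up to the time $u_*$ at which it reaches zero.

The right-hand side of (3.2) is bounded. As a function of $\theta>0$, it is nonincreasing when $B_u>0$ and locally Lipschitz when $B_u\le0$. It thus satisfies a local one-sided Lipschitz condition, so (3.2) has a unique Filippov solution, which is nonanticipative.

The only possible discontinuity of $F$ is at $\kappa$. By the occupation formula, the semimartingale $B-\kappa\sqrt\theta$ spends no time at zero. Hence (3.2) holds almost surely in the ordinary sense.

Finally, set

$$
m_u=\begin{cases}g_u+\theta_u\,w(B_u/\sqrt{\theta_u}),&u<u_*,\\ k_{u_*},&u\ge u_*,\end{cases}
\qquad
s_u=(m_u-g_u)^+,\qquad q_u=p\,s_u^{p-1}1_{\{s_u>0\}}.
$$

We think of $m$ as the amount withheld from the American hedge, of $s$ as the resulting shortfall, and of $q$ as an exercise rate.

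**Lemma 3.3** *The time $u_*$ is finite, and $m$ is a continuous nonnegative martingale, bounded by a constant independent of $B_0$. The process $s$ vanishes before $B$ hits $\kappa$ and after $u_*$. With $\chi=\kappa^2$,*

$$
m_0=\chi,\qquad\int_0^\infty q_u\,du=1,\qquad
\mathbb E\int_0^\infty s_u^p\,du=\mathbb E\int_0^\infty q_ug_u\,du=\frac\chi{p+1}.
\tag{3.3}
$$

*The expectations may be taken conditionally on the initial $\sigma$-field.*

*Proof* Since $F\ge F(0)>0$ on $(-\infty,0]$, we have $k_u\le1/F(0)$ for $u<u_*$. As $k_\infty=\infty$, the time $u_*$ is finite.

With $z_u=B_u/\sqrt{\theta_u}$, we have for $u<u_*$

$$
m_u=k_u+\theta_u\big(w(z_u)+(z_u^+)^2\big),\qquad\text{where }0<w(z)+(z^+)^2<2.
$$

So $m$ is nonnegative, bounded, and continuous at $u_*$, and $m_0=\kappa^2$.

The derivative $w'$ is locally Lipschitz. Itô's formula and (3.1) give, before $u_*$,

$$
d\big(\theta_uw(z_u)\big)=\sqrt{\theta_u}\,w'(z_u)\,dB_u-du,\qquad dg_u=2B_u^+\,dB_u+du.
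$$

Hence $m$ is a bounded local martingale, and so a martingale.

Before $u_*$ we have $s_u=\theta_uw(z_u)^+\le1$ and $q_u\,du=-d(\theta_u^p)$. After $u_*$ we have $g_u\ge k_{u_*}=m_u$. This proves the claim on the support of $s$, and the identity $\int q_u\,du=1$. It follows that every bounded martingale $m'$ satisfies

$$
\mathbb E\int_0^\infty q_um'_u\,du=\mathbb E\Big[m'_\infty\int_0^\infty q_u\,du\Big]=\mathbb E[m'_0].
\tag{3.4}
$$

It remains to compute the expectations, and we may take $B_0$ deterministic. Let $\Lambda=\mathbb E\int s_u^p\,du$, which is finite because $ps^p=qs\le q$. By the strong Markov property, $\Lambda$ does not depend on $B_0\ge\kappa$.

Take $B_0=2\kappa$ and $h\in(0,4)$. Apply the construction to the Brownian motion $h^{-1/2}B_{h\,\cdot}$ to obtain a martingale $\tilde m$, and put $m^h_u=h\tilde m_{u/h}$. This is a bounded martingale in the original filtration. By scaling,

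$$
m_0^h=h\kappa^2,\qquad \mathbb E\int_0^\infty\big((m^h_u-g_u)^+\big)^p\,du=h^{p+1}\Lambda.
$$

Convexity gives $((m^h-g)^+)^p\ge s^p+q\,(m^h-m)$. Integrating and using (3.4), we obtain

$$
h^{p+1}\Lambda\ge\Lambda+(h-1)\kappa^2.
$$

Equality holds at $h=1$, so the derivatives agree there, and $(p+1)\Lambda=\kappa^2$. For any $B_0\ge\kappa$, the identity $qg=qm-ps^p$ and (3.4) now give $\mathbb E\int q_ug_u\,du=\kappa^2-p\Lambda=\Lambda$. □

The local problem for a jump is deterministic:

$$
g_u=k_u=u,\qquad m_u=1,\qquad u_*=1,\qquad s_u=(1-u)^+.
\tag{3.5}
$$

With $q$ defined as before, it satisfies (3.3) with $\chi=1$.

### 3.3 Localization at the exercise time

In this subsection and the next, Assumption 2.2 holds.

A *system of cells* is a finite family of disjoint events $E_i\in\mathcal F_\tau$ and numbers $h_i>0$. Each $E_i$ must lie in one $\Omega_j$, and $c$ and $Z_\tau$ must be bounded and bounded away from zero on $E=\bigcup_iE_i$. We write $\chi_i$ for the value of $\chi$ on $E_i$.

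On $E_i$, we shall run the local problem on the time scale $\varepsilon h_i$. It has to start slightly before $\tau$, so the cell and the coefficients must be predicted. For a large number $L$, define

$$
\sigma=\inf\{t:D_t\le L\varepsilon\},\qquad E_i^\varepsilon=\{\mathbb Q[E_i\mid\mathcal F_\sigma]>\tfrac12\},
$$

$$
c^\varepsilon=\mathbb E[c1_E+1_{E^c}\mid\mathcal F_\sigma],\qquad
z^\varepsilon=\mathbb E[Z_\tau1_E+1_{E^c}\mid\mathcal F_\sigma].
$$

The events $E_i^\varepsilon$ are disjoint. The variables $c^\varepsilon$ and $z^\varepsilon$ lie in a compact subset of $(0,\infty)$ independent of $L$ and $\varepsilon$. By Lemma A.1, $\sigma\uparrow\tau$ as $\varepsilon\downarrow0$. Quasi-left-continuity then gives $\mathbb Q[E_i^\varepsilon\triangle E_i]\to0$, and $(c^\varepsilon,z^\varepsilon)\to(c,Z_\tau)$ in probability on $E$.

Put $T_i(u)=\sigma+\varepsilon h_iu$. For a cell of type (SF), let

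$$
B^i_u=\sqrt{\frac L{h_ic^\varepsilon}}+\frac{W_{T_i(u)}-W_\sigma}{\sqrt{\varepsilon h_i}}.
$$

This is a Brownian motion in the filtration $(\mathcal F_{T_i(u)})_{u\ge0}$. We take $L$ so large that $B_0^i\ge\kappa$, and denote the objects of Sect. 3.2 by $g^i,k^i,m^i,s^i,q^i,u_*^i$. Let $\rho_i$ be the image under $T_i$ of the first time at which $B^i$ hits $\kappa$.

For a cell of type (J), we use (3.5) and put $\rho_i=\sigma$. In both cases, there is a constant $C_1$, independent of $L$ and $\varepsilon$, such that

$$
0\le h_ic^\varepsilon m^i\le C_1.
\tag{3.6}
$$

**Lemma 3.4** *Fix $L$ and let $\varepsilon\to0$. Then $\mathbb Q[E_i,\,T_i(u_*^i)\ge T]\to0$ and, in probability on $E_i$,*

$$
\sup_{u\le u_*^i}\Big(\Big|\frac{G_{T_i(u)}}\varepsilon-h_ic^\varepsilon g^i_u\Big|
+\Big|\frac{A_{T_i(u)}}\varepsilon-h_ic^\varepsilon k^i_u\Big|
+|Z_{T_i(u)}-z^\varepsilon|\Big)\to0.
$$

*If $\delta=o(\varepsilon)$, this remains true with $T_i(u)$ replaced by $\overline{T_i(u)}$.*

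*Proof* The starting points $B_0^i$ are bounded, so the laws of $u_*^i$ are tight. It therefore suffices to work on a fixed interval $[0,u_0]$. The first assertion follows from $\sigma\le\tau<T$ on $E_i$.

On a cell of type (J), the conditions $D_{\tau-}>0$ and $\sigma\uparrow\tau$ force $\sigma=\tau$ for small $\varepsilon$. The convergence follows from (J) and the right-continuity of $Z$.

On a cell of type (SF), we have $D_\sigma\le L\varepsilon\le D_{\sigma-}$ for small $\varepsilon$. Since $\xi$ is continuous, $\xi_\sigma/\sqrt\varepsilon\to\sqrt{L/c}$. In particular $\sigma<\tau$ for small $\varepsilon$. Quasi-left-continuity, applied to the martingale $1/Z$, then shows that $Z$ is continuous at $\tau$.

We next claim that

$$
\sup_{u\le u_0}\Big|\frac{\xi_{T_i(u)}}{\sqrt{\varepsilon h_i}}-B_u^i\Big|\to0\quad\text{in probability on }E_i.
\tag{3.7}
$$

Indeed, on $E_i$ the initial value of the difference tends to zero, and its drift is $O(\sqrt\varepsilon)$. Its local martingale part has bracket $\int_0^{u_0}(v_{T_i(u)}-1)^2\,du$, which also tends to zero there.

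The convergence of $D_{T_i(u)}/\varepsilon$ follows from (3.7) and (SF). That of $A_{T_i(u)}/\varepsilon$ follows as well, because $A_\sigma=0$ and the expected time spent by $B^i$ in $[-\eta,\eta]$ before $u_0$ is $O(\eta)$.

Finally, rounding up to a monitoring date changes $u$ by at most $\delta/(\varepsilon h_i)\to0$. The laws of $g^i$ and $k^i$ are tight in the space of continuous paths, which gives the last assertion. □

To control the loss at every date, we need the law of $\rho_i$ on the scale $\varepsilon$. Consider the finite measures

$$
\nu_i(dt)=\mathbb E\Big[\frac{c^p}{Z_\tau};E_i,\ \tau\in dt\Big],\qquad
\nu_i^\varepsilon(dt)=\mathbb E\Big[\frac{(c^\varepsilon)^p}{z^\varepsilon};E_i^\varepsilon,\ \rho_i\in dt\Big],
$$

and let $\|\cdot\|$ denote the total variation norm.

**Lemma 3.5** *If $\nu_i$ is absolutely continuous, then $\lim_{L\to\infty}\limsup_{\varepsilon\to0}\|\nu_i^\varepsilon-\nu_i\|=0$.*

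*Proof* Write $Y=1_{E_i}c^p/Z_\tau$ and $Y^\varepsilon=1_{E_i^\varepsilon}(c^\varepsilon)^p/z^\varepsilon$. These weights are uniformly bounded, and $Y^\varepsilon\to Y$ in $L^1$. For type (J), this proves the lemma, since $\mathbb Q[E_i,\rho_i\ne\tau]\to0$.

For type (SF), let $u_x$ be the first time at which $B^i$ hits $x$, and put $\hat\tau=T_i(u_0)$ with $u_0$ the hitting time of zero. On $E_i$, for small $\varepsilon$, $\tau$ is the first zero of $\xi$ after $\sigma$. By (3.7), for each small $\eta>0$,

$$
T_i(u_\eta)\le\tau\le T_i(u_{-\eta})
$$

on $E_i$, outside an event of vanishing probability. The difference $u_{-\eta}-u_\eta$ has the law of $4\eta^2\mathsf T$, where $\mathsf T$ is the hitting time of $1$ by a standard Brownian motion. Thus $(\hat\tau-\tau)/\varepsilon\to0$ in probability on $E_i$.

Let $\hat\nu(dt)=\mathbb E[Y^\varepsilon;\hat\tau\in dt]$, and let $\upsilon$ be the uniform law on $[0,\varepsilon]$. Then

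$$
\|\hat\nu*\upsilon-\nu_i*\upsilon\|\le\mathbb E|Y^\varepsilon-Y|+2\,\mathbb E\big[Y\min(1,|\hat\tau-\tau|/\varepsilon)\big]\to0.
$$

Moreover, $\|\nu_i*\upsilon-\nu_i\|\to0$ by absolute continuity.

It remains to compare $\nu_i^\varepsilon$ with $\hat\nu*\upsilon$. Condition on $\mathcal F_\sigma$, subtract $\sigma$, and divide by $\varepsilon h_i(B_0^i)^2=\varepsilon L/c^\varepsilon$. The two conditional laws become those of

$$
(1-\kappa/B_0^i)^2\,\mathsf T\qquad\text{and}\qquad\mathsf T+(c^\varepsilon/L)\,\mathsf U,
$$

where $\mathsf U$ is an independent uniform variable on $[0,1]$. Since $\mathsf T$ has a density, both laws tend in total variation to that of $\mathsf T$ as $L\to\infty$, uniformly in $\varepsilon$ and in the conditioning. □

### 3.4 Construction of the hedge

Put $H=\chi(cZ_\tau)^{1/p}$ on $\{\tau<T\}$.

**Proposition 3.6** *Under Assumptions 2.1 and 2.2, for any choice of monitoring dates,*

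$$
\liminf_{\varepsilon\to0}\frac{U_0-V_0^{EU}}\varepsilon\ge\mathcal I(H).
$$

*Proof* We construct martingales which satisfy (EU) at all $t\in[0,T]$. We may assume $\mathcal I(H)>0$. Fix $\eta\in(0,1)$.

*Step 1: Choice of the cells.* Let $O$ be a Borel subset of $\{\phi_H>0\}$, of full Lebesgue measure in this set, and null for the singular part of $\mathbb E[H;\tau\in dt]$. Since $H>0$, the law of $\tau$ is absolutely continuous on $O$. On $O$ and on $\{\tau\in O\}$ respectively, define

$$
\beta^*=\Big(\frac{(p+1)\alpha}{\phi_H}\Big)^{\frac1{p+1}},\qquad h^*=\beta^*(\tau)\,Z_\tau^{1/p}c^{1/p-1}.
$$

Then $\chi ch^*=\beta^*(\tau)H$ and $\chi c^p(h^*)^{p+1}/Z_\tau=\beta^*(\tau)^{p+1}H$. Consequently,

$$
\mathbb E[\chi ch^*;\tau\in O]=\mathcal I(H),\qquad
\mathbb E\Big[\frac{\chi c^p(h^*)^{p+1}}{Z_\tau};\tau\in dt\Big]=(p+1)\alpha(t)\,dt\quad\text{on }O.
$$

Approximating from below by simple functions, choose cells $E_i\subset\{\tau\in O\}$ with $h_i\le(1-\eta)h^*$ on $E_i$ and

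$$
\sum_i\chi_ih_i\,\mathbb E[c;E_i]>(1-2\eta)\mathcal I(H).
\tag{3.8}
$$

The densities $f_i$ of the measures $\nu_i$ satisfy $\sum_i\chi_ih_i^{p+1}f_i\le(1-\eta)(p+1)\alpha$ almost everywhere.

By Lusin's theorem, we may restrict $\tau$ further to a compact set on which all $f_i$ are continuous and this inequality holds, while keeping (3.8). Extended by zero, the $f_i$ are then bounded and upper semicontinuous on $\mathbb R$. For some $\eta'>0$,

$$
\sum_i\frac{\chi_ih_i^{p+1}}{p+1}\big(f_i(t)+\eta'\big)\le\Big(1-\frac\eta2\Big)\alpha(t)\quad\text{for all }t\in[0,T].
\tag{3.9}
$$

*Step 2: Removal of overcharged starting times.* By the Hahn decomposition, there is a Borel set $J_i\subset[0,\infty)$ such that $\nu_i^\varepsilon\le(f_i+\eta')\,dt$ on $J_i$, with the reverse inequality on its complement. This complement has Lebesgue measure at most $\|\nu_i^\varepsilon-\nu_i\|/\eta'$.

The densities $f_i$ are bounded, and the weight $(c^\varepsilon)^p/z^\varepsilon$ is bounded away from zero. Lemma 3.5 therefore yields

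$$
\lim_{L\to\infty}\limsup_{\varepsilon\to0}\mathbb Q[E_i^\varepsilon,\ \rho_i\notin J_i]=0.
\tag{3.10}
$$

*Step 3: The amount withheld.* Take $L\ge C_1$, and define the martingale

$$
R_t=\varepsilon\,\mathbb E\Big[\sum_i1_{E_i^\varepsilon}h_ic^\varepsilon m^i_\infty\ \Big|\ \mathcal F_t\Big]\in[0,C_1\varepsilon].
$$

On $E_i^\varepsilon$ we have $R_{T_i(u)}=\varepsilon h_ic^\varepsilon m_u^i$. Outside these events, $R$ vanishes from $\sigma$ onwards.

With the convention $s^i_u=0$ for $u<0$, put

$$
\Xi_t=\Big(1+\frac\eta2\Big)\sum_i1_{E_i^\varepsilon\cap\{\rho_i\in J_i\}}\frac{(\varepsilon h_ic^\varepsilon)^p}{z^\varepsilon}\Big(s^i_{(t-\sigma)/(\varepsilon h_i)}\Big)^p.
$$

This process is adapted, since its $i$th term vanishes before $\rho_i$. Let $\mathcal B$ be the event that

$$
Z_t^{-1}\big((R_t-\eta\varepsilon-G_t)^+\big)^p\le\Xi_t
\tag{3.11}
$$

fails for some $t\le T$. It is measurable by right-continuity. We claim that

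$$
\lim_{L\to\infty}\limsup_{\varepsilon\to0}\mathbb Q[\mathcal B]=0.
\tag{3.12}
$$

For $t<\sigma$, the left-hand side of (3.11) is zero, because $G_t>L\varepsilon\ge R_t$. It is also zero for $t\ge\sigma$ outside $\bigcup_iE_i^\varepsilon$.

On $E_i^\varepsilon\cap\{\rho_i\in J_i\}$, outside an event of vanishing probability, Lemma 3.4 gives for all $u\le u_*^i$

$$
G_{T_i(u)}\ge\varepsilon(h_ic^\varepsilon g_u^i-\eta),\qquad
A_{T_i(u)}\ge\varepsilon(h_ic^\varepsilon k_u^i-\eta),\qquad
Z_{T_i(u)}^{-1}\le\frac{1+\eta/2}{z^\varepsilon}.
$$

The first and third inequalities imply (3.11) up to time $T_i(u_*^i)$. For later $t$, the second gives $G_t\ge A_{T_i(u_*^i)}\ge R_t-\eta\varepsilon$. Together with (3.10), this proves (3.12).

*Step 4: Insurance against the exceptional event.* Define the martingale

$$
M_t=N_t-R_t+\eta\varepsilon+C_1\varepsilon\,\mathbb Q[\mathcal B\mid\mathcal F_t].
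\tag{3.13}
$$

Its shortfall is at most $C_1\varepsilon$, so it is admissible for small $\varepsilon$.

Fix $t$. The event that (3.11) fails at $t$ belongs to $\mathcal F_t$ and is contained in $\mathcal B$. On this event $\mathbb Q[\mathcal B\mid\mathcal F_t]=1$, and so $X_t=0$. Hence $X_t^p/Z_t\le\Xi_t$ almost surely.

Let $\psi_i(u)=\mathbb E[s_u^p]$, for the local problem started at $B_0=\kappa$ or for (3.5), according to the type of the cell. Then $\int_0^\infty\psi_i(u)\,du=\chi_i/(p+1)$. The strong Markov property at $\rho_i$ and the definition of $J_i$ give

$$
\begin{aligned}
\mathbb E^{\mathbb P}[X_t^p]\le\mathbb E[\Xi_t]
&=\Big(1+\frac\eta2\Big)\sum_i(\varepsilon h_i)^p\int_{J_i\cap[0,t]}\psi_i\Big(\frac{t-t'}{\varepsilon h_i}\Big)\,\nu_i^\varepsilon(dt')\\
&\le\Big(1+\frac\eta2\Big)\varepsilon^{p+1}\sum_ih_i^{p+1}\int_0^\infty\psi_i(u)\big(f_i(t-\varepsilon h_iu)+\eta'\big)\,du.
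\end{aligned}
$$

Divide by $\varepsilon^{p+1}$, and let $\varepsilon\to0$ and $t\to t^\circ\in[0,T]$ along arbitrary sequences. By upper semicontinuity, Fatou's lemma and (3.9), the upper limit is at most $(1-\eta^2/4)\alpha(t^\circ)$. Since $[0,T]$ is compact and $\alpha$ is continuous and positive, (EU) holds at every date for all small $\varepsilon$.

Finally, $R_0/\varepsilon$ converges to the left-hand side of (3.8). Thus

$$
\liminf_{\varepsilon\to0}\frac{U_0-M_0}\varepsilon\ge(1-2\eta)\mathcal I(H)-\eta-C_1\limsup_{\varepsilon\to0}\mathbb Q[\mathcal B].
$$

Let $L\to\infty$, and then $\eta\to0$. □

### 3.5 Lower bounds on the price

We apply (2.2) to randomized exercise times. The next lemma lets us specify only part of the exercise, and bounds the cost of completing it.

Fix a continuous function $\beta:[0,T]\to(0,\infty)$, and put

$$
\lambda=\beta^{-p},\qquad\lambda_0=\min\lambda,\qquad\Theta=1+c^*Z^*/\lambda_0\in L^1(\mathbb Q).
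$$

**Lemma 3.7** *Let $\zeta\le T$ be a stopping time. Let $a,j\ge0$ be measurable processes which vanish from $\zeta$ onwards. Suppose that $\int_0^ta_{t'}\,dt'$ is $\mathcal F_t$-measurable for $t\in\mathcal T$, that $\Delta=1-\int_0^Ta_t\,dt\ge0$, and that*

$$
a_t(G_{\bar t}+x)\le j_t+\frac{\lambda(t)\,x^p}{\varepsilon^pZ_{\bar t}}\qquad\text{for }t<\zeta,\ x\ge0.
\tag{3.14}
$$

*Then*

$$
U_0-V_0^{EU}\le\varepsilon\int_0^T\lambda(t)\alpha(\bar t)\,dt+\mathbb E\int_0^Tj_t\,dt
+\mathbb E\big[\Delta(A_\zeta+\varepsilon\Theta);\tau<T\big]+2\delta\,\mathbb E[c^*]+C\varepsilon^{1+\gamma}.
$$

*Proof* Let $\zeta'$ be the first zero of $D$ in $[\bar\zeta,T]$. Then $\zeta'\ge\tau$, and $\Delta$ is $\mathcal F_{\zeta'}$-measurable. By Lemma A.1,

$$
G_{\zeta'}=A_{\bar\zeta}\le(A_\zeta+\delta c^*)1_{\{\tau<T\}}.
$$

After $\zeta'$, exercise at the rate $a'_t=\lambda_0/(\varepsilon Z_{\bar t})$, until the mass $\Delta$ is used up or $T$ is reached. Put $a'=0$ at all other times.

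For $y\in(0,1)$, let $\pi_y$ be the first $t\in\mathcal T$ at which $\int_0^t(a+a')\ge y$, or $T$ if there is none. This is a stopping time. Let $M$ be admissible and satisfy (EU). Integrating (2.2) over $y$, we obtain

$$
U_0-M_0\le\mathbb E\int_0^Ta_t(G_{\bar t}+X_{\bar t})\,dt+\mathbb E\int_0^Ta'_tX_{\bar t}\,dt+\mathbb E[X_T]+\int_0^1\mathbb E[G_{\pi_y};y>1-\Delta]\,dy.
$$

The event $\{y>1-\Delta\}$ belongs to $\mathcal F_{\zeta'}$, and on it

$$
0\le\pi_y-\zeta'\le(\varepsilon Z^*/\lambda_0+\delta)1_{\{\tau<T\}}.
$$

Since $G-\int\bar c_t\,dt$ is a supermartingale, the last term is at most

$$
\mathbb E\big[\Delta(A_\zeta+\varepsilon c^*Z^*/\lambda_0);\tau<T\big]+2\delta\,\mathbb E[c^*].
$$

The term $\mathbb E[X_T]$ is at most $C\varepsilon^{1+\gamma}$, by (2.1). For the first term we use (3.14). For the second, the inequality $x\le\varepsilon+\varepsilon^{1-p}x^p$ gives

$$
a'_tX_{\bar t}\le\varepsilon a'_t+\frac{\lambda(t)X_{\bar t}^p}{\varepsilon^pZ_{\bar t}}1_{\{t\ge\zeta\}},
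\qquad\text{where }\int_0^Ta'_t\,dt\le\Delta1_{\{\tau<T\}}.
$$

The terms in $X_{\bar t}^p$ occur on disjoint time intervals. By (EU), their total expectation is at most $\varepsilon\int_0^T\lambda(t)\alpha(\bar t)\,dt$. □

To check (3.14), we use Young's inequality $qy\le(p-1)s^p+y^p$, valid for $s,y\ge0$ and $q=ps^{p-1}1_{\{s>0\}}$. Taking $y=x/(\varepsilon hc')$ with $h,c'>0$, we find

$$
Z_{\bar t}\le\lambda(t)h^p(c')^{p-1}
\quad\Longrightarrow\quad
\frac{q\,x}{\varepsilon h}\le(p-1)c's^p+\frac{\lambda(t)\,x^p}{\varepsilon^pZ_{\bar t}}.
\tag{3.15}
$$

*Proof of Theorem 3.2* 1) The first bound is Lemma 3.7 with $\zeta=0$ and $\beta=1$.

For the second, fix $\beta$ and $\eta>0$. Set

$$
c'=\bar c_\tau+\eta,\qquad h=(1+\eta)\beta(\tau)Z_\tau^{1/p}(c')^{1/p-1},\qquad\zeta=(\tau+\varepsilon h)\wedge T.
$$

Note that $hc^*$ and $hc'$ are integrable. Take $s$ and $q$ from (3.5). For $t=\tau+\varepsilon hu\in[\tau,\zeta)$, let

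$$
a_t=\frac{q_u}{\varepsilon h}1_{\{Z_{\bar t}\le\lambda(t)h^p(c')^{p-1}\}},\qquad
j_t=\frac{q_u}{\varepsilon h}G_{\bar t}+(p-1)c's_u^p,
$$

and let both vanish at other times. Then (3.14) follows from (3.15).

By right-continuity of $Z$, almost surely on $\{\tau<T\}$ we have $\Delta=0$ for small $\varepsilon$. As $A_\zeta\le\varepsilon hc^*$, the term containing $\Delta$ in Lemma 3.7 is $o(\varepsilon)$.

The coefficient of $G_{\bar t}$ in $j_t$ is $\mathcal F_\tau$-measurable, and $G_\tau=0$. In expectation, we may therefore bound $G_{\bar t}$ by $\int_\tau^{\bar t}\bar c_{t'}\,dt'$. Dominated convergence and (3.3) give

$$
\limsup_{\varepsilon\to0}\frac1\varepsilon\,\mathbb E\int_0^Tj_t\,dt\le\frac p{p+1}\mathbb E[c'h;\tau<T].
$$

Applying Lemma 3.7 and letting $\eta\to0$, we obtain

$$
\limsup_{\varepsilon\to0}\frac{U_0-V_0^{EU}}\varepsilon\le\int_0^T\beta^{-p}\alpha\,dt+\frac p{p+1}\mathbb E\big[\beta(\tau)(\bar c_\tau Z_\tau)^{1/p};\tau<T\big].
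$$

Minimizing over $\beta$ with Lemma A.2 proves the claim.

2) Fix $\beta$ and $\eta>0$, and put $h^\beta=\beta(\tau)Z_\tau^{1/p}c^{1/p-1}$. Choose a system of cells such that

$$
h^\beta<h_i\le(1+\eta)h^\beta\ \text{ on }E_i,\qquad\mathbb E[\Theta;\{\tau<T\}\setminus E]\le\eta.
$$

Fix $L$ as in Sect. 3.3. On $E_i^\varepsilon$, let

$$
\zeta=T_i(u_*^i)\wedge T\wedge\inf\{t:A_t\ge(C_1+1)\varepsilon\},
$$

and let $\zeta=\sigma$ outside these events.

On $E_i^\varepsilon$, for $t=T_i(u)\in[\sigma,\zeta)$, put $a_t=q^i_u/(\varepsilon h_i)$ if

$$
G_{\bar t}\le\varepsilon(h_ic^\varepsilon g_u^i+\eta)\qquad\text{and}\qquad Z_{\bar t}\le\lambda(t)h_i^p(c^\varepsilon)^{p-1},
\tag{3.16}
$$

and $a_t=0$ otherwise. For the same $t$, put

$$
j_t=c^\varepsilon\big(q^i_ug^i_u+(p-1)(s_u^i)^p\big)+\eta q_u^i/h_i.
$$

Let $a$ and $j$ vanish elsewhere. The conditions (3.16) are $\mathcal F_{\bar t}$-measurable, and (3.15) gives (3.14). So Lemma 3.7 applies. By (3.3),

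$$
\frac1\varepsilon\,\mathbb E\int_0^Tj_t\,dt\le\frac p{p+1}\sum_i\chi_ih_i\,\mathbb E[c^\varepsilon;E_i^\varepsilon]+\eta.
$$

On $E_i$, the inequality $h_i>h^\beta$ reads $Z_\tau<\lambda(\tau)h_i^pc^{p-1}$. We now use Lemma 3.4, the bound (3.6), and the identity $k^i_{u_*^i}=m^i_\infty$. They show that on $E_i$, outside an event of vanishing probability, $\zeta=T_i(u_*^i)$ and (3.16) holds throughout $[\sigma,\zeta)$. In that case $\Delta=0$.

Moreover, $A_\zeta\le(C_1+1)\varepsilon$, and $A_\zeta=0$ outside $\bigcup_iE_i^\varepsilon$. Hence

$$
\limsup_{\varepsilon\to0}\mathbb E\big[\Delta(A_\zeta/\varepsilon+\Theta);\tau<T\big]\le\eta.
$$

Since $\chi ch^\beta=\beta(\tau)H$, Lemma 3.7 gives

$$
\limsup_{\varepsilon\to0}\frac{U_0-V_0^{EU}}\varepsilon\le\int_0^T\beta^{-p}\alpha\,dt+(1+\eta)\frac p{p+1}\mathbb E[\beta(\tau)H;\tau<T]+2\eta.
$$

Let $\eta\to0$ and minimize over $\beta$. By Lemma A.2, the upper limit is at most $\mathcal I(H)$. Proposition 3.6 gives the matching lower limit. The last assertion holds because $H>0$ on $\{\tau<T\}$. □

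## 4 Comparison of the risk constraints and examples

### 4.1 The three rules free different orders of capital

**Proposition 4.1** *Let Assumption 2.1 hold, and let $\mathcal T$ be finite. With $\gamma$ as in (2.1),*

$$
0\le U_0-V_0^{NP}\le C(\delta+\varepsilon^{1+\gamma}),\qquad 0\le U_0-V_0^{LB}\le C(\delta+\varepsilon^{1+\gamma}).
$$

*If Assumption 2.2 also holds and $\delta=o(\varepsilon)$, then both $V_0^{NP}-V_0^{EU}$ and $V_0^{LB}-V_0^{EU}$ equal $\varepsilon\,\mathcal I(\chi(cZ_\tau)^{1/p})+o(\varepsilon)$.*

*Proof* Let $\pi$ be the first date $t_k$ with $t_{k-1}\ge\tau$, or $T$ if there is none. Then $\tau\le\pi\le\tau+2\delta$, so $\mathbb E[G_\pi]\le2\delta\,\mathbb E[c^*]$.

Since $\{\pi=t_k\}\in\mathcal F_{t_{k-1}}$, the constraint (NP) implies $\mathbb E^{\mathbb P}[X_\pi^p]\le\varepsilon^{p+1}\max\alpha$. So does (LB). The bounds follow from (2.1) and (2.2), and the last assertion from Theorem 3.2. □

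**Remark 4.2** Suppose that $p>1$ or that $Z_T$ is bounded, and that the limit in Theorem 3.2, 2) is positive. Apply (2.2) at $\bar\tau$, followed by Hölder's inequality. For any asymptotically optimal family of portfolios under (EU), we get $\mathbb E^{\mathbb P}[X_{\bar\tau}^p]\ge C^{-1}\varepsilon^p$ for small $\varepsilon$. The expected loss at the first monitoring date from $\tau$ onwards thus exceeds every tolerance by a factor of order at least $1/\varepsilon$.

### 4.2 Examples

*Monotone or deterministic benchmarks.* If $S$ is nondecreasing, we may take $\bar c=0$. If $S$ is deterministic, so is $\tau$. In both cases, Theorem 3.2, 1) shows that the saving is $o(\varepsilon)$ when $\delta=o(\varepsilon)$. This is consistent with the absence of the exponent $1/(p+1)$ from the explicit solutions in [17].

*A payment triggered by a default.* Let $\mathsf e$ be an exponential time with $\mathbb Q$-intensity $\iota$, in the filtration it generates. Let $S_t=1_{\{t\ge\mathsf e\}}-ct$, with a constant $0<c<\iota$. The drift of $S$ is positive before $\mathsf e$ and equals $-c$ afterwards. So $\tau=\mathsf e\wedge T$, condition (J) holds, and we may take $\bar c=c$. The upper limit in Theorem 3.2, 1) is therefore attained.

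*Diffusions in any dimension.* Let $S_t=\Psi(t,Y_t)$ satisfy Assumption 2.1, where $Y$ is a diffusion with generator $\mathcal L$ and volatility matrix $\Sigma$. Write $D_t=d(t,Y_t)$, and suppose that $D_0>0$. Suppose that, almost surely on $\{\tau<T\}$, the point $(\tau,Y_\tau)$ has a neighbourhood in which:

- the coefficients and $\Psi$ are smooth, $\Sigma\Sigma^\top$ is invertible, and $c:=-(\partial_t+\mathcal L)\Psi>0$;
- $\{d>0\}=\{\varrho>0\}$ for a smooth function $\varrho$ with $\nabla_y\varrho\ne0$;
- $d$ is smooth on $\{\varrho\ge0\}$, and $\nabla_yd=0$ on $\{\varrho=0\}$.

These conditions describe a regular point of the free boundary; see [18] for regularity results with several assets.

Normalize $\varrho$ so that $|\Sigma^\top\nabla_y\varrho|=1$ on $\{\varrho=0\}$. Smooth fit gives $d=e\,(\varrho^+)^2$ for a smooth function $e$. The equation $(\partial_t+\mathcal L)d=c$ in $\{\varrho>0\}$ forces $e=c$ on the boundary. Itô's formula then gives $dA_t=c1_{\{\varrho\le0\}}\,dt$ in the neighbourhood.

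Thus (SF) holds with $\xi_t=\varrho(t,Y_t)$, after cutting off $\varrho$. The Brownian motion $W$ is obtained by integrating the unit vector along $\Sigma^\top\nabla_y\varrho$ against the driving noise. Countably many neighbourhoods suffice, so Assumption 2.2 holds. The constant $\kappa_p$ is the same in every dimension.

## 5 Application to a put guarantee in the Black–Scholes model

In this section, $\sigma>0$ denotes a volatility. Let the interest rate be $r>0$, and let

$$
dY_t=Y_t(r\,dt+\sigma\,dW_t)\quad\text{under }\mathbb Q,\qquad S_t=e^{-rt}(K-Y_t)^+.
$$

If $Y$ has rate of return $\mu$ under $\mathbb P$, then $Z_t=\exp(-\vartheta W_t+\vartheta^2t/2)$, where $\vartheta=(\mu-r)/\sigma$.

We use the following classical facts about the American put price $P(t,y)$; see [19, Sect. 25], [7] and [8]. Before $T$, the exercise region is $\{y\le y^*(t)\}$, where $y^*:[0,T)\to(0,K)$ is of class $C^1$. The function $P$ is $C^1$ on $[0,T)\times(0,\infty)$ and solves the Black–Scholes equation above $y^*$. Moreover,

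$$
dA_t=rKe^{-rt}1_{\{Y_t\le y^*(t)\}}\,dt.
$$

Assume $Y_0>y^*(0)$, and put $\xi_t=\sigma^{-1}\log(Y_t/y^*(t))$. This is a Brownian motion with a locally bounded drift. By Girsanov's theorem, $\tau$ has a $\mathbb Q$-density $f\not\equiv0$ on $(0,T)$. On $\{\tau<T\}$ we have $Z_\tau=z(\tau)$, where

$$
z(t)=\Big(\frac{Y_0}{y^*(t)}\Big)^{\vartheta/\sigma}\exp\Big(\frac\vartheta\sigma\Big(r-\frac{\sigma^2}2\Big)t+\frac{\vartheta^2t}2\Big).
$$

**Corollary 5.1** *Let $Y_0>y^*(0)$ and $\delta=o(\varepsilon)$, with $\Gamma<\infty$ if $p=1$ and $\mu\ne r$. Then*

$$
V_0^{EU}=P(0,Y_0)-\varepsilon\,\kappa_p^{\frac{2p}{p+1}}\int_0^T\big((p+1)\alpha(t)\,rKe^{-rt}z(t)\big)^{\frac1{p+1}}f(t)^{\frac p{p+1}}\,dt+o(\varepsilon).
$$

*In particular, if the expected shortfall is limited to $\bar\alpha$ at each date and $\delta=o(\sqrt{\bar\alpha})$, then as $\bar\alpha\to0$,*

$$
P(0,Y_0)-V_0^{EU}\sim\sqrt2\,\kappa_1\sqrt{\bar\alpha\,rK}\int_0^T\sqrt{e^{-rt}z(t)f(t)}\,dt,\qquad\sqrt2\,\kappa_1=0.9034\ldots
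$$

*Proof* By Tanaka's formula, Assumption 2.1 holds with $\bar c=rK$. At the boundary, $P=K-y$, $\partial_yP=-1$ and $\partial_tP=0$. The Black–Scholes equation therefore gives $\frac12\sigma^2y^2\partial_{yy}P\to rK$ as a boundary point before $T$ is approached from the continuation region.

By Taylor's formula in $y$, on $\{\tau<T\}$,

$$
D_t=(rKe^{-r\tau}+o(1))(\xi_t^+)^2\quad\text{as }t\to\tau.
$$

So (SF) holds with $c=rKe^{-r\tau}$, and Theorem 3.2 applies. For the last formula, take $p=1$, $\alpha\equiv1$ and $\varepsilon=\sqrt{\bar\alpha}$, and use Appendix B. □

The price does not depend on the choice made in Lemma 3.1, and the integral above is positive. Hence $\kappa_p$ is unique.

Apart from the corrections made in Sect. 3.4, the hedge (3.13) has a simple form here. Put $c(t)=rKe^{-rt}$ and

$$
h(t)=\Big(\frac{(p+1)\,\alpha(t)\,z(t)}{\kappa_p^2\,c(t)^pf(t)}\Big)^{\frac1{p+1}}.
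$$

The portfolio is steered to lie $\kappa_p^2c(t)\varepsilon h(t)$ below the discounted American price when $\xi_t$ first falls to $\kappa_p\sqrt{\varepsilon h(t)}$. It then follows the clock (3.2) on the time scale $\varepsilon h(t)$. When the clock reaches zero, the deficit has been repaid, and the put is superhedged from then on.

## Appendix A: Technical lemmas

**Lemma A.1** *Under Assumption 2.1, $G-\int_0^\cdot\bar c_t\,dt$ is a supermartingale and $0\le dA_t\le\bar c_t\,dt$. For a stopping time $\zeta\le T$ and $x\ge0$, let $\zeta_x=\inf\{t\ge\zeta:D_t\le x\}$. Then $\zeta_x\uparrow\zeta_0$ as $x\downarrow0$, and $A_{\zeta_0}=A_\zeta$.*

*Proof* The first assertion follows from $G=N-S$.

We use the classical fact that $dA$ is carried by $\{D_-=0\}$; see [13, Chap. 2]. It gives $A_{\zeta_x}=A_\zeta$ for $x>0$, and so $G_{\zeta_x}\le A_\zeta+x$. With $\zeta'=\lim_{x\downarrow0}\zeta_x\le\zeta_0$, we obtain

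$$
\mathbb E[D_{\zeta'}+A_{\zeta'}]\le\mathbb E[A_\zeta]+x+\mathbb E[c^*(\zeta'-\zeta_x)]\longrightarrow\mathbb E[A_\zeta].
$$

Hence $D_{\zeta'}=0$ and $A_{\zeta'}=A_\zeta$. In particular $\zeta'=\zeta_0$.

Now take a deterministic $\zeta<t\le T$. Then

$$
U_\zeta=\mathbb E[S_{\zeta_0}\mid\mathcal F_\zeta]\le\mathbb E\Big[S_{\zeta_0\vee t}+\int_\zeta^t\bar c_{t'}\,dt'\,\Big|\,\mathcal F_\zeta\Big]\le\mathbb E\Big[U_t+\int_\zeta^t\bar c_{t'}\,dt'\,\Big|\,\mathcal F_\zeta\Big].
$$

Thus $\int_0^\cdot\bar c_t\,dt-A$ is a predictable submartingale of finite variation, and so it is nondecreasing. □

**Lemma A.2** *For any integrable $H\ge0$,*

$$
\mathcal I(H)=\inf_\beta\Big\{\int_0^T\beta^{-p}\alpha\,dt+\frac p{p+1}\mathbb E[\beta(\tau)H;\tau<T]\Big\},
$$

*where $\beta$ ranges over the positive continuous functions on $[0,T]$.*

*Proof* By Lusin's theorem, the infimum is unchanged if we allow Borel functions which are bounded and bounded away from zero.

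For fixed $t$, the convex function $\beta\mapsto\beta^{-p}\alpha+\frac p{p+1}\beta\phi_H$ has infimum $((p+1)\alpha)^{1/(p+1)}\phi_H^{p/(p+1)}$. It is approached at $\beta^*=((p+1)\alpha/\phi_H)^{1/(p+1)}\in(0,\infty]$. So the infimum in the lemma is at least $\mathcal I(H)$.

Conversely, let $\beta_n=1/n$ on a Lebesgue-null set carrying the singular part of $\mathbb E[H;\tau\in dt]$. Elsewhere, let $\beta_n=(\beta^*\wedge n)\vee(1/n)$. The singular contribution tends to zero. The remaining integrand decreases to its pointwise infimum, and is integrable for $n=1$. □

*Proof of Lemma 3.1* For $\kappa\in(0,1]$, consider on $x\ge-\kappa$ the locally Lipschitz system

$$
y'=v+\frac xp\big(1-(y^+)^p\big),\qquad v'=-\Big(2+\frac1p\Big)\big(1-(y^+)^p\big),
$$

with $y(-\kappa)=0$ and $v(-\kappa)=(2+1/p)\kappa$.

While the solution stays in the region $\{y<1,\ v>0\}$, the function $v$ decreases and satisfies $v\ge-(2+1/p)x$. Hence $y'\ge2|x|$ for $x<0$, and $y'\ge v>0$ for $x\ge0$. So $y$ is strictly increasing, and the solution remains bounded until it leaves the region.

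The corner $(1,0)$ is an equilibrium, and cannot be reached in finite time. An exit therefore occurs either through $\{y=1,\ v>0\}$, where $y'>0$, or through $\{y<1,\ v=0\}$, where $v'<0$. Both exits are transversal. The corresponding sets of parameters $\kappa$ are thus disjoint and open in $(0,1]$.

For $\kappa=1$, we have $y\ge1-x^2$ and $v>0$ for $x<0$ up to the exit, so the exit is of the first kind. For $\kappa=0$, $v$ becomes negative at once while $y$ is near zero. By continuous dependence, small $\kappa>0$ give exits of the second kind.

By connectedness, there is a $\kappa\in(0,1)$ for which the solution never exits. For this solution, $y'(-\kappa)=2\kappa$, and differentiation gives

$$
y''=-2(1-y^p)-xy^{p-1}y'\quad\text{for }x>-\kappa.
$$

Put $w(z)=y(-z)$ for $z\le\kappa$, and $w(z)=\kappa^2-z^2$ for $z\ge\kappa$. This function has all the required properties. □

## Appendix B: Explicit computations for the expected shortfall

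Let $p=1$, and let $\Phi$ be the standard normal distribution function. The function

$$
Q(z)=\int_{-\infty}^z(z-x)^2\,\Phi'(x)\,dx=(1+z^2)\Phi(z)+z\Phi'(z)
$$

is positive and strictly increasing. It satisfies $Q'=2(z\Phi+\Phi')$ and $\frac12Q''=\Phi=Q-\frac z2Q'$.

Therefore $w=1-Q/Q(\kappa)$ solves the differential equation in (3.1), and $w(\kappa)=0$. The remaining condition $w'(\kappa)=-2\kappa$ reads

$$
\kappa^3\,\Phi(\kappa)=(1-\kappa^2)\,\Phi'(\kappa).
$$

On $[0,1]$, the left-hand side increases from zero and the right-hand side decreases to zero. There is thus a unique root, $\kappa_1=0.6388\ldots$, and $\sqrt2\,\kappa_1=0.9034\ldots$

In this case (3.2) becomes $d\theta_u=-1_{\{s_u>0\}}\,du$; see [10] for differential equations of this discontinuous kind. The local hedge spends exactly one unit of rescaled time in shortfall, and $\theta$ is the part of this time which remains.
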